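\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{A Short Proof of the Linear Programming Bound for
Entanglement-Assisted Qubit Codes by Weighted Bloch Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Lai and Ashikhmin turns a bivariate polynomial satisfying
Delsarte-type sign conditions into an upper bound on the size of an
entanglement-assisted qubit code. The code may be degenerate or nonadditive,
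and the receiver's qubits are assumed noiseless. Their proof rests on
MacWilliams identities for two split weight enumerators. We prove the same
theorem without enumerators or Fourier analysis. Each codeword is given a Bloch
vector weighted by the coefficients of the polynomial. One identity between
$4\times4$ matrices shows that the vectors of orthogonal codewords have
nonpositive inner product, and the bound follows by adding the vectors.

We also show that the second variable never improves the theorem: its best
bound with $c$ ebits is exactly $2^c$ times its best bound with none. Finally,
the same vectors show that the squared size of such a code obeys Delsarte's
bound for classical quaternary codes of the same length and distance.
\end{abstract}

\section{Introduction}

Delsarte's linear programming method bounds the size of a classical code by
means of a polynomial whose values and Krawtchouk coefficients have prescribed
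signs~\cite{Del73}. It entered quantum coding theory through the two weight
enumerators of Shor and Laflamme and the MacWilliams identity between
them~\cite{SL97,Rains98}. From that identity Ashikhmin and Litsyn derived a
polynomial bound that also covers degenerate quantum codes~\cite{AL99}.

In an entanglement-assisted (EA) code, the sender and the receiver share $c$
ebits, and the receiver's halves suffer no errors~\cite{BDM06}. Lai and
Ashikhmin extended the polynomial bound to general EA qubit
codes~\cite[Theorem~5]{LA18}, and they deduced their Singleton, Hamming, and
first linear programming bounds from this main theorem. Its proof builds two
split weight enumerators from the code projector and compares them at low
weights. It then expands the projector in the Pauli basis, counts commuting
operators to obtain a MacWilliams identity, inverts the identity by Krawtchouk
orthogonality, and ends with Delsarte's chain of inequalities.

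The enumerator identities have since been rederived by representation
theory~\cite{Oka25,KT26} and by Fourier analysis~\cite{Lai26}. The shortest
earlier proof of a bound of this type that we know is that of Zhang and
Chen~\cite[Supplement, Sec.~I]{ZC26}, for codes without entanglement
assistance. It avoids grouping errors by weight, but it keeps the two
enumerators, the expansion of the projector, and the Fourier transform. To
reach the polynomial statement, one still needs an inversion to identify the
Fourier coefficients with the Krawtchouk coefficients.

In this paper we prove the theorem of Lai and Ashikhmin, at full strength, from
a single fact about two qubits:
$\frac12(I\otimes I+X\otimes X+Y\otimes Y+Z\otimes Z)$ is the swap. To each of
the $M$ basis codewords we attach a real vector of weighted Pauli expectations.
These vectors agree in the coordinates of the low-weight errors, so the length
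of their sum is at least proportional to $M$. The swap formula shows that they
have pairwise nonpositive inner products, so that length is at most
proportional to $\sqrt M$. Comparing the two estimates gives the theorem. The
argument uses no projector, trace, operator expansion, commutation relation, or
inversion formula. Of the Krawtchouk polynomials it uses only the definition.

The ingredients are old. The swap formula is Dirac's~\cite{Dir29}, and
enumerators have been studied through two copies of a state
before~\cite{CL24,Mil24}. For $c=0$, our Lemma~\ref{lem:inner} is equivalent to
Rains's two-operator MacWilliams identity~\cite{Rains98} for a pair of rank-one
projectors; we prove it directly. Adding vectors with nonpositive inner
products is the argument of Rankin~\cite{Ran55} and Plotkin~\cite{Plo60}, and
the vector view of the classical Delsarte bound goes back to
Lov\'asz~\cite{Lov79} and Schrijver~\cite{Sch79}. Our contribution is to
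observe that the quantum bound, degeneracy included, is such an estimate for
the Bloch vectors of individual codewords.

We add two complements. First, every bound given by the bivariate theorem is
matched by a polynomial in one variable. Second, a different estimate of the
lengths of our vectors shows that $M^2$ obeys the classical quaternary Delsarte
bound. This statement is close to known bounds on entanglement-assisted
zero-error communication~\cite{DSW13,CMR14}. We include it as a second use of
the method and claim no priority for it.

The next section fixes notation. Sec.~\ref{sec:codes} defines EA codes and
their weighted Bloch vectors. Sec.~\ref{sec:bounds} proves the main theorem and
the complements, and Sec.~\ref{sec:disc} closes with a discussion. The whole
proof of the main theorem consists of (\ref{eq:swap}), Lemma~\ref{lem:inner},
and the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}

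We recall the Pauli operators, the swap formula, and the definition of the
Krawtchouk polynomials.

\subsection{Pauli Operators}

Write $I$ for an identity operator and $X,Y,Z$ for the Hermitian Pauli
matrices. Let $\cP_m$ be the set of $m$-fold tensor products of $I,X,Y,Z$. The
weight $\wt(E)$ of $E\in\cP_m$ counts its factors other than $I$.

On two qubits, let $S$ be the swap and put
\[
H=X\otimes X+Y\otimes Y+Z\otimes Z .
\]
Then $I+H=2S$. Indeed, $I+Z\otimes Z$ equals $2S$ on $\ket{00},\ket{11}$ and
vanishes on $\ket{01},\ket{10}$, while $X\otimes X+Y\otimes Y$ does the
opposite. Since $S^2=I$, for a variable $z$ we have
$I+zH=\bigl((1-z)S+2zI\bigr)S$, that is,
\begin{equation}\label{eq:swap}
I+zH=\tfrac12\bigl((1+3z)I+(1-z)H\bigr)S .
\end{equation}

\subsection{Krawtchouk Polynomials}

At the integers $0\le x\le m$, the quaternary Krawtchouk polynomials are given
by
\begin{equation}\label{eq:kraw}
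\sum_{i=0}^m K_i(x;m)z^i=(1-z)^x(1+3z)^{m-x}.
\end{equation}
We evaluate them only at these points.

\section{Entanglement-Assisted Quantum Codes}\label{sec:codes}

Alice sends $n$ qubits, and Bob already holds $c$ qubits. An operator
$E=E^A\otimes E^B$ with $E^A\in\cP_n$ and $E^B\in\cP_c$ has \emph{split weight}
$(\wt(E^A),\wt(E^B))$. Fix $1\le d\le n+1$, and let $\cE\subseteq\cP_{n+c}$
consist of the operators of split weight $(l,0)$ with $0\le l\le d-1$. We use
the code model of~\cite{LA18}, with detectability in the form of Knill and
Laflamme~\cite{KL97}.

\begin{definition}\label{def:code}
An $((n,M,d;c))$ EA quantum code is a subspace
$\cQ\subseteq\mathbb{C}^{2^n}\otimes\mathbb{C}^{2^c}$ of dimension $M\ge1$ with
two properties.
\begin{enumerate}
\item Every unit vector $\psi\in\cQ$ has $\Tr_A\ket\psi\bra\psi=I/2^c$.
\item For every $E\in\cE$ there is a real number $\lambda_E$ with
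\begin{equation}\label{eq:KL}
\bra\psi E\ket\phi=\lambda_E\langle\psi|\phi\rangle
\quad\text{for all }\psi,\phi\in\cQ .
\end{equation}
\end{enumerate}
Note that $\lambda_I=1$. The code is \emph{nondegenerate} if $\lambda_E=0$ for
all other $E\in\cE$.\footnote{This agrees with~\cite{LA18}, where the condition
is that the sum of $\lambda_E^2$ over the operators of split weight $(l,0)$
vanishes for $0<l<d$.}
\end{definition}

Consider a polynomial
\begin{equation}\label{eq:f}
f(x,y)=\sum_{i=0}^n\sum_{j=0}^c f_{i,j}K_i(x;n)K_j(y;c),\quad f_{i,j}\ge0 .
\end{equation}
For $E\in\cP_{n+c}$ of split weight $(i,j)$, put
\[
a_E=f_{i,j},\qquad b_E=\frac{f(i,j)}{2^{n+c}} .
\]
The \emph{weighted Bloch vector} of an $(n+c)$-qubit unit vector $\psi$ is the
real vector
\[
v(\psi)=\bigl(\sqrt{a_E}\,\bra\psi E\ket\psi\bigr)_{E\in\cP_{n+c}} .
\]
The ordinary Bloch vectors $r,r'$ of two one-qubit states $\psi,\phi$ satisfy
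$1+r\cdot r'=2|\langle\psi|\phi\rangle|^2$. Here is the weighted form of this
formula.

\begin{lemma}\label{lem:inner}
For all $(n+c)$-qubit unit vectors $\psi,\phi$,
\[
v(\psi)\cdot v(\phi)=\sum_{F\in\cP_{n+c}}b_F\,|\bra\psi F\ket\phi|^2 .
\]
\end{lemma}

\begin{proof}
Take two copies of the system and pair each qubit with its copy. Form the
tensor product of (\ref{eq:swap}) over all pairs, using the variable $z$ for
Alice's pairs and $w$ for Bob's. By (\ref{eq:kraw}), the coefficients of
$z^iw^j$ on the two sides give
\[
\sum_{E}E\otimes E
=\sum_{F}\frac{K_i(x;n)K_j(y;c)}{2^{n+c}}\,(F\otimes F)\,\mathbf S .
\]
Here $E$ runs over the operators of split weight $(i,j)$, $F$ runs over
$\cP_{n+c}$ and has split weight $(x,y)$, and $\mathbf S$ swaps the two copies.
Multiply by $f_{i,j}$ and sum over $i,j$:
\[
\sum_{E\in\cP_{n+c}}a_E\,E\otimes E
=\sum_{F\in\cP_{n+c}}b_F\,(F\otimes F)\,\mathbf S .
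\]
The lemma is the expectation of this equation in the state $\psi\otimes\phi$,
because $\mathbf S(\psi\otimes\phi)=\phi\otimes\psi$.
\end{proof}

\section{Upper Bounds for EA Quantum Codes}\label{sec:bounds}

We begin with the main theorem. It is \cite[Theorem~5]{LA18}, except that the
nondegenerate case asks for strict positivity of $f_{0,0}$ only.

\begin{theorem}\label{thm:main}
Let $\cQ$ be an $((n,M,d;c))$ EA quantum code, and let $f$ be as in
(\ref{eq:f}). Suppose that, for integers $0\le x\le n$ and $0\le y\le c$,
\begin{equation}\label{eq:sign}
f(x,y)\le0\quad\text{whenever $x\ge d$ or $y\ge1$.}
\end{equation}
If $f_{l,0}>0$ for $0\le l\le d-1$, then
\[
M\le\frac1{2^{n+c}}\max_{0\le l\le d-1}\frac{f(l,0)}{f_{l,0}} .
\]
If $\cQ$ is nondegenerate and $f_{0,0}>0$, then
\[
M\le\frac1{2^{n+c}}\,\frac{f(0,0)}{f_{0,0}} .
\]
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_M$ be the weighted Bloch vectors of an orthonormal basis of
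$\cQ$. Condition (\ref{eq:sign}) says that $b_F\le0$ for $F\notin\cE$. So
Lemma~\ref{lem:inner} and (\ref{eq:KL}) give
\[
v_k\cdot v_{k'}\le\delta_{k,k'}\sum_{E\in\cE}b_E\lambda_E^2 .
\]
Also by (\ref{eq:KL}), every $v_k$ has the same coordinate
$\sqrt{a_E}\,\lambda_E$ at each $E\in\cE$. Therefore
\begin{equation}\label{eq:sum}
M^2\sum_{E\in\cE}a_E\lambda_E^2
\le\Bigl\|\sum_{k=1}^M v_k\Bigr\|^2
\le M\sum_{E\in\cE}b_E\lambda_E^2 .
\end{equation}
Since $\lambda_I\ne0$, some $E\in\cE$ with $\lambda_E\ne0$ must satisfy
$Ma_E\le b_E$. This is the first bound. For a nondegenerate code that $E$ can
only be $I$, which is the second bound.
\end{proof}

\begin{example}
Take the $((4,4,2;0))$ code with basis $(\ket u+\ket{\bar u})/\sqrt2$, where
$u\in\{0000,0011,0101,0110\}$ and $\bar u$ is the complement of $u$. Let
$f_{i,0}=4-i$. Each $v_k$ has the coordinate $2$ at $I$, coordinates
$\pm\sqrt2$ at the six products of two $Z$'s, and zeros elsewhere. Any two of
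the vectors agree in exactly two of the six signs. So they are orthogonal and
of length $4$, and all three members of (\ref{eq:sum}) equal $64$.
\end{example}

\subsection{Reduction to One Variable}

Call $g(x)=\sum_{i=0}^n g_iK_i(x;n)$ a \emph{Delsarte polynomial} if all
$g_i\ge0$, $g_0>0$, and $g(x)\le0$ for the integers $d\le x\le n$.

\begin{corollary}\label{cor:one}
Let $\cQ$ be an $((n,M,d;c))$ EA quantum code and $g$ a Delsarte polynomial. If
$g_l>0$ for $0\le l\le d-1$, then
\[
M\le2^{c-n}\max_{0\le l\le d-1}\frac{g(l)}{g_l}.
\]
If $\cQ$ is nondegenerate, then $M\le2^{c-n}g(0)/g_0$ for every Delsarte
polynomial. Conversely, each bound obtained from Theorem~\ref{thm:main} is
matched or improved by the corresponding bound here, with $g_i=f_{i,0}$.
\end{corollary}

\begin{proof}
Setting $z=1$ in (\ref{eq:kraw}) gives $\sum_jK_j(y;c)=4^c\delta_{y,0}$. Hence
the coefficients $f_{i,j}=g_i$ produce
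\begin{equation}\label{eq:lift}
f(x,y)=4^c g(x)\,\delta_{y,0},
\end{equation}
and Theorem~\ref{thm:main} yields both bounds.

For the converse, write (\ref{eq:kraw}) for $K_j(y;c)$, multiply it by
$3^y\binom cy$, and sum over $y$. The right side becomes
$(3(1-z)+1+3z)^c=4^c$, so $\sum_y3^y\binom cyK_j(y;c)=4^c\delta_{j,0}$. With
$g_i=f_{i,0}$, condition (\ref{eq:sign}) now gives
\[
4^cg(x)=\sum_{y=0}^c3^y\binom cy f(x,y)\le f(x,0)
\]
for $0\le x\le n$. Thus $g$ is a Delsarte polynomial, and
$2^{c-n}g(l)/g_l\le2^{-n-c}f(l,0)/f_{l,0}$ whenever $f_{l,0}>0$.
\end{proof}

For fixed $n$ and $d$, the infimum of the bound in Theorem~\ref{thm:main} is
therefore $2^c$ times its value at $c=0$, the case treated in~\cite{AL99}.

\subsection{Singleton Bound for EA Quantum Codes}

The Singleton, Hamming, and first linear programming bounds of~\cite{LA18} all
use coefficients $f_{i,j}$ that do not depend on $j$, so they are applications
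of Corollary~\ref{cor:one}. We carry out the first, with the polynomial
of~\cite{AL99,LA18}.

\begin{corollary}\label{cor:singleton}
If an $((n,M,d;c))$ EA quantum code is nondegenerate or has $d\le(n+2)/2$, then
$M\le2^{n+c-2(d-1)}$.
\end{corollary}

\begin{proof}
Put $s=d-1$ and $g_i=\binom{n-i}{s}$. Substituting $z=1/(1+u)$ in
(\ref{eq:kraw}) gives
\[
\sum_{i=0}^nK_i(x;n)(1+u)^{n-i}=u^x(4+u)^{n-x}.
\]
The coefficient of $u^s$ shows that $g(x)=4^{n-s}\binom{n-x}{s-x}$ for $x\le s$
and $g(x)=0$ for $x>s$. So $g$ is a Delsarte polynomial with
$g(0)/g_0=4^{n-s}$. If $s\le n-s$, then for $0\le l\le s$ we also have $g_l>0$
and
\[
\frac{g(l)}{g_l}=4^{n-s}\binom sl\Big/\binom{n-s}l\le4^{n-s}.
\]
Corollary~\ref{cor:one} applies in both cases.
\end{proof}

\subsection{A Bound Independent of the Entanglement}

Delsarte's bound for a classical quaternary code of length $n$ and distance $d$
is $g(0)/g_0$. We now show that it also bounds $M^2$, with no maximum over $l$
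even for degenerate codes. The signs of the inner products come from
Lemma~\ref{lem:inner} as before. The lengths are estimated from property~1) of
Definition~\ref{def:code}, which has not been used so far.

\begin{theorem}\label{thm:square}
For every $((n,M,d;c))$ EA quantum code and every Delsarte polynomial $g$,
\[
M^2\le g(0)/g_0 .
\]
\end{theorem}

\begin{proof}
We first apply dense coding~\cite{BW92}. Let $\psi_k$, $k\in\mathbb Z_M$, be an
orthonormal basis of the code. Give Bob enough extra qubits to hold orthonormal
states $\ket k$, $k\in\mathbb Z_M$, so that he has $c'$ qubits in all. With
$\omega$ a primitive $M$th root of unity, define the $M^2$ states
\[
\ket{\Psi_{s,t}}=\frac1{\sqrt M}\sum_{k\in\mathbb Z_M}
\omega^{sk}\ket{\psi_k}\ket{k+t},\qquad s,t\in\mathbb Z_M .
\]
By (\ref{eq:KL}), for $E\in\cE$,
\[
\bra{\Psi_{s,t}}E\otimes I\ket{\Psi_{s',t'}}
=\lambda_E\,\delta_{s,s'}\delta_{t,t'} .
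\]
Form their weighted Bloch vectors $v_{s,t}$, with $c'$ in place of $c$ and
$f_{i,j}=g_i$. By (\ref{eq:lift}) and Lemma~\ref{lem:inner}, these vectors have
pairwise nonpositive inner products.

Polarizing property~1) gives
$\Tr_A\ket{\psi_k}\bra{\psi_{k'}}=\delta_{k,k'}I/2^c$. Hence all the
$\Psi_{s,t}$ leave Bob in the same state $\rho$. Fix one of them, $\Psi$, and
for $G\in\cP_n$ put $\rho_G=\Tr_A\bigl((G\otimes I)\ket\Psi\bra\Psi\bigr)$.
The operators $(I\pm G)/2$ are projectors, so $\rho\pm\rho_G$ are positive
semidefinite, and
\[
\Tr\rho^2-\Tr\rho_G^2=\Tr\bigl((\rho-\rho_G)(\rho+\rho_G)\bigr)\ge0 .
\]
Put $p=2^{c'}\Tr\rho^2>0$. Since $\cP_{c'}$ is an orthogonal basis for the
trace inner product,
\[
\sum_{G'\in\cP_{c'}}\bra\Psi G\otimes G'\ket\Psi^2=2^{c'}\Tr\rho_G^2\le p .
\]
Multiplying by $g_{\wt(G)}$ and summing over $G$, we get
$\|v_{s,t}\|^2\le p\sum_i3^i\binom ni g_i=p\,g(0)$. The coordinates with $G=I$
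depend only on $\rho$. They are thus common to all $M^2$ vectors, and their
squares add up to $p\,g_0$. As in (\ref{eq:sum}),
\[
M^4p\,g_0\le\Bigl\|\sum_{s,t}v_{s,t}\Bigr\|^2\le M^2p\,g(0).\qedhere
\]
\end{proof}

The polynomial of Corollary~\ref{cor:singleton} gives $M\le2^{n-d+1}$ for every
$d$, a bound proved with entropies by Grassl, Huber, and Winter~\cite{GHW22}.
For $d>3n/4$, the polynomial $g(x)=4d-3n+K_1(x;n)=4(d-x)$ gives the Plotkin
bound $M^2\le4d/(4d-3n)$.

\section{Discussion}\label{sec:disc}

We have derived the linear programming bound for EA qubit codes from the swap
formula and the length of a sum of vectors. The outer inequality in
(\ref{eq:sum}) is the same one that is reached in~\cite{AL99,LA18}; the saving
lies in the route to it. The enumerator identities become a by-product. If $P$
is the code projector, summing Lemma~\ref{lem:inner} over all pairs of basis
codewords gives
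\[
\sum_Ea_E\,(\Tr EP)^2=\sum_Fb_F\Tr(FPFP).
\]
For $f=K_i(x;n)K_j(y;c)$, this is the split MacWilliams identity in the
direction that~\cite{LA18} obtains by inversion.

The proof of (\ref{eq:sum}) does not depend on the shape of $\cE$. It holds for
any set of detectable Pauli operators outside which $b_F\le0$. In particular,
it applies when some errors on Bob's qubits must be detected too, provided
(\ref{eq:sign}) is changed accordingly.

We have not simplified the analysis of the Hamming and first linear programming
polynomials, or the results on short stabilizer codes in~\cite{LA18}. The
linear programs for those codes contain further constraints on the split
enumerators. Corollary~\ref{cor:one} concerns Theorem~\ref{thm:main} only, and
it does not show that splitting is useless there.

\end{document}
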